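# Exchanging Noise for Delay in Dynamic Factor Models with Gaussian Views

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert's forecast of a risk factor is noisy, whereas a bridge is conditioned on exact values. For a single mean-reverting factor the two are known to be interchangeable: noise in the forecast acts like a delay in the date at which the factor is observed. For several factors this has been established only under an alignment condition on the forecast errors. We show that no such condition is needed once linear combinations of the factors may be observed. Our setting is a stable $d$-dimensional Ornstein–Uhlenbeck process with nondegenerate diffusion, and noisy linear Gaussian views of its value at time $T$. Every view of rank $r$ has the same effect on the market over $[0,T]$ as $r$ exact observations dated after $T$, with delays given by the roots of an explicit determinant. We then determine all finite calendars of delays that can replace a given view. They are described by two counting inequalities. Finally, every Gaussian stream of views about the factors at $T$, discrete or continuous, is equivalent to a growing record of exact future values, at most $d$ of which are released at each moment.

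**Keywords:** Dynamic factor model, forward-looking views, Mean-Reverting Bridge, enlargement of filtration, interlacing.

## 1 Introduction

Investors often supplement a calibrated model with expert forecasts. The quality of a forecast is recorded in an error covariance matrix, which is convenient for Bayesian updating but hard to interpret. An alternative is to ask what exact knowledge of the future would be just as useful. Since a mean-reverting factor forgets its past, knowing its value long after the investment horizon is like holding a poor forecast, and knowing it shortly after is like holding a good one.

Abdelhakmi and Lim (2025b) make this precise for one factor. Conditioning on a noisy view of $X(T)$ produces a *Mean-Reverting Bridge (MrB)* that is pinned exactly at a later date $T+\delta$. With $d$ factors they pin each factor at its own date, and show that a view yields such a bridge only if its precision matrix satisfies an alignment condition. The condition is restrictive. For instance, it excludes a relative view on two independent factors.

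In this paper we ask whether noise can always be exchanged for delay, and if so, for which delays. We allow an exact observation to concern a linear combination of the factors, as the views themselves do. We also ask whether the exchange can be made consistently when views arrive over time, so that an exact value, once released, never has to be withdrawn.

### Summary of contributions

All results concern a stable Ornstein–Uhlenbeck factor process with nondegenerate diffusion and Gaussian views of $X(T)$. Equivalence refers to the market on $[0,T]$.

1. We show that every view of rank $r$ is equivalent to $r$ exact observations, and give their delays, directions and targets explicitly (Theorem 3.2). We call these delays the *horizons* of the view.

2. We characterize all finite calendars of exact observations that can replace a view (Theorem 4.1). A calendar works if and only if, for every $s$,
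$$\#\{\text{observations at delay } s\}\;\le\;\#\{\text{horizons}\le s\}\;\le\;\#\{\text{observations at delays}\le s\}.$$
Each inequality on its own characterizes a one-sided comparison.

3. We show that the earliest observation is forced. Consequently, when $d\ge2$, almost no precision matrix can be reproduced by finitely many observations of individual factors (Corollary 4.2).

4. We show that every stream of views is equivalent to a growing record of exact values, released along at most $d$ fronts that move monotonically toward $T$ (Theorem 5.3). The precision may depend on time in any nondecreasing way.

5. We bound the value of a view to a logarithmic investor in terms of its horizons (Proposition 6.1).

### Literature review

The view model goes back to Black and Litterman (1992). Abdelhakmi and Lim (2025a) study it for Brownian log-returns. They prove the exchange of noise for delay in one dimension, and show in several dimensions that each whitened component is marginally a Brownian bridge. The closest work to ours is Abdelhakmi and Lim (2025b, Proposition 4.3 and Theorem 4.7), which supplies our model, the MrB, and the idea of comparing gains in precision. We match the joint law for every view.

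Gaussian processes conditioned on exact linear functionals are studied by Gasbarra et al. (2007) and Sottinen and Yazigi (2014). There the functionals are given and the conditional law is derived. We solve an inverse problem, with functionals restricted to values at single dates. Noisy advance information is treated by Pikovsky and Karatzas (1996), and noise that shrinks over time by Corcuera et al. (2004). To our knowledge, the representations in Sections 4 and 5 do not appear in this literature.

We borrow several ideas. The horizons solve an overdamped nonlinear eigenvalue problem, for which the counting of eigenvalues and the independence of eigenvectors are classical (Duffin, 1955; Lampe and Voss, 2022). Freezing directions one after another also occurs in the martingale embeddings of Eldan et al. (2020). Our calendar theorem needs a nonlinear version of the converse to eigenvalue interlacing (Horn and Johnson, 2013, Section 4.3). We prove it by a topological argument, close to the one Leite and Tomei (2021) give in the linear case.

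### Outline

Section 2 sets up the model. Section 3 constructs a bridge for every view, and Section 4 determines the possible calendars. Section 5 treats streams of views. Section 6 returns to portfolio choice, and Section 7 concludes. Proofs are in the Appendix.

### Notation

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite. We write $\mathbb V$ for a covariance matrix and $e_i$ for the $i$th coordinate vector. Conditional laws given a Gaussian vector are taken in their continuous versions.

## 2 Model Setup

### 2.1 Financial Market

There are $d$ factors $X$, $N$ risky assets $S$, and a risk-free asset with rate $r_f$. They satisfy
$$dX(t)=\Theta(\mu-X(t))\,dt+L^X dW(t),\qquad dS(t)=\operatorname{diag}(S(t))\big((\alpha+\beta X(t))\,dt+L^S dW(t)\big).$$
Initial values are deterministic, and $W$ is a standard Brownian motion with filtration $(\mathcal F_t)$. Trading stops at $T>0$, but the factor equation holds for all $t\ge0$. Put $\Sigma^X=L^X(L^X)^\top$, $\Sigma^S=L^S(L^S)^\top$, $\Sigma^{S,X}=L^S(L^X)^\top$ and $V=\mathbb V[X(T)]$.

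**Assumption 2.1.** The matrices $\Sigma^X$ and $\Sigma^S$ are positive definite, and the eigenvalues of $\Theta$ have positive real parts.

This assumption is in force throughout.

### 2.2 Expert Views and Exact Observations

A *view* is a vector
$$Y=PX(T)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega),$$
where $\Omega\succ0$ and $\epsilon$ is independent of $W$. Its *precision* is $\Lambda=P^\top\Omega^{-1}P$, and its *rank* is $r=\operatorname{rank}\Lambda$.

**Definition 2.2.** A *pin* with *delay* $s\in(0,\infty)$ is a random variable $u^\top X(T+s)$ with $u\in\mathbb R^d$. A *pin set* is a collection of pins whose delays are bounded away from zero.

The multidimensional MrB of Abdelhakmi and Lim (2025b) is conditioned on the pins $e_i^\top X(T+\delta_i)$, $i=1,\dots,d$.

To compare pins with views, undo the mean reversion after $T$:
$$\mu+e^{\Theta s}\big(X(T+s)-\mu\big)=X(T)+M(s),\qquad M(s)=\int_0^s e^{\Theta\tau}L^X\,dW(T+\tau).\tag{1}$$
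The process $M$ is independent of $\mathcal F_T$. It has independent increments and covariance
$$G(s)=\mathbb V[M(s)]=\int_0^s e^{\Theta\tau}\Sigma^Xe^{\Theta^\top\tau}\,d\tau .$$
Thus observing all of $X(T+s)$ amounts to a view with precision $J(s)=G(s)^{-1}$.

### 2.3 Equivalent Signals

A *Gaussian signal* is a family $\mathcal G$ of random variables that is jointly Gaussian with $W$, is conditionally independent of $\mathcal F_T$ given $X(T)$, and satisfies $\mathbb V[X(T)\mid\mathcal G]\succ0$. Its *gain in precision* is
$$\mathcal P(\mathcal G)=\mathbb V[X(T)\mid\mathcal G]^{-1}-V^{-1}.$$
A view is a Gaussian signal with gain $\Lambda$. By (1), every pin set is also a Gaussian signal. We call two signals *equivalent* if they have the same gain. The next proposition justifies the term.

**Proposition 2.3.** *Let $(\mathcal G_t)_{0\le t<T}$ be an increasing family of Gaussian signals, and let $\hat X_t=\mathbb E[X(T)\mid\mathcal G_t]$.*

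1. *The joint law of $W|_{[0,T]}$ and $(\hat X_t)$ depends on the signals only through $t\mapsto\mathcal P(\mathcal G_t)$.*
2. *Given $\hat X_t$, the signal $\mathcal G_t$ is independent of $\big(W|_{[0,T]},(\hat X_{t'})_{t'\ge t}\big)$.*

Investors with equivalent signals therefore face the same prices and forecasts in law, and nothing else in their signals helps to predict either.

## 3 The Canonical Bridge of a View

### 3.1 Horizons

The function $J$ is continuous and strictly decreasing. Its eigenvalues tend to infinity as $s\downarrow0$. They tend to zero as $s\to\infty$, because $e^{-\Theta s}\to0$. Set $J(\infty)=0$.

**Definition 3.1.** For $\Lambda\succeq0$ and $1\le k\le d$, the $k$th *horizon* $\lambda_k=\lambda_k(\Lambda)$ is the unique $s\in(0,\infty]$ at which the $k$th smallest eigenvalue of $J(s)-\Lambda$ vanishes. The *counting function* of $\Lambda$ is
$$\ell(s)=\#\{k:\lambda_k\le s\},\qquad 0<s<\infty .$$

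Thus $\ell(s)$ is the number of nonpositive eigenvalues of $J(s)-\Lambda$. It counts the directions in which the view is at least as precise as $X(T+s)$. The horizons are ordered, exactly $r$ of them are finite, and the multiplicity of $s$ is $\dim\ker(J(s)-\Lambda)$. By strict monotonicity they depend continuously on $\Lambda$, as elements of $(0,\infty]$.

For finite $s$, the map $x\mapsto\Omega^{-1}Px$ is a bijection from $\ker(J(s)-\Lambda)$ onto $\ker(\Omega-PG(s)P^\top)$, with inverse $w\mapsto G(s)P^\top w$. The finite horizons are therefore the positive roots of
$$\det\big(\Omega-PG(s)P^\top\big)=0.\tag{2}$$

### 3.2 The Bridge Representation

Choose vectors $w_1,\dots,w_r$ so that, for each root $s$ of (2), those with $\lambda_k=s$ form a basis of $\ker(\Omega-PG(s)P^\top)$.

**Theorem 3.2.** *For every view and every $y$, the law of $(X,S)$ on $[0,T]$ given $Y=y$ equals its law given the $r$ exact conditions*
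$$w_k^\top Pe^{\Theta\lambda_k}\big(X(T+\lambda_k)-\mu\big)=w_k^\top(y-P\mu),\qquad k=1,\dots,r.\tag{3}$$
*In particular, these pins are equivalent to the view.*

We call (3) the *canonical bridge*. For one factor it is the MrB of Abdelhakmi and Lim (2025b). In general the matrices $G(s)$ cannot be diagonalized simultaneously, so the model does not split into one-factor problems.

**Example 3.3.** Take two independent factors with $\mu=0$, $\Theta=\operatorname{diag}(1/2,1)$ and $\Sigma^X=\operatorname{diag}(1,2)$. Then $G(s)=\operatorname{diag}(e^s-1,e^{2s}-1)$. Let
$$P=I_2,\qquad \Omega=\begin{pmatrix}2&6\\6&39\end{pmatrix}.$$
The precision is not diagonal, so the alignment condition fails. Equation (2) reads $(e^s-2)(e^s-7)(e^s+6)=0$, and we may take $w_1=(6,-1)^\top$ and $w_2=(3,2)^\top$. On $[0,T]$, the view $Y=y$ has exactly the effect of
$$6\sqrt2\,X_1(T+\ln2)-2X_2(T+\ln 2)=6y_1-y_2,$$
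$$3\sqrt7\,X_1(T+\ln7)+14X_2(T+\ln7)=3y_1+2y_2 .$$

## 4 Calendars of Exact Observations

The canonical bridge is one representation among many. We now fix the dates in advance and ask whether suitable directions exist.

A *calendar* is a finitely supported function $m:(0,\infty)\to\{0,\dots,d\}$. A finite pin set *has calendar $m$* if, for each $s$, the directions $u$ of its pins with delay $s$ span a space of dimension $m(s)$. Write $n(s)=\sum_{s'\le s}m(s')$.

**Theorem 4.1.** *Let $\Lambda\succeq0$ have counting function $\ell$, and let $m$ be a calendar. There is a pin set $\mathcal A$ with calendar $m$ and*

1. *$\mathcal P(\mathcal A)\preceq\Lambda$ if and only if $m(s)\le\ell(s)$ for all $s$;*
2. *$\mathcal P(\mathcal A)\succeq\Lambda$ if and only if $\ell(s)\le n(s)$ for all $s$;*
3. *$\mathcal P(\mathcal A)=\Lambda$ if and only if $m(s)\le\ell(s)\le n(s)$ for all $s$.*

The model and the view enter only through the horizons. Part 2 gives them an operational meaning: to be at least as well informed as the expert, one needs $k$ exact numbers dated no later than $T+\lambda_k$, for each $k\le r$. The canonical bridge therefore has the fewest pins, and each of its pins is as late as possible.

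For one pin at each of the delays $\delta_1<\dots<\delta_j$, and $r\ge1$, part 3 becomes
$$j\ge r,\qquad \delta_1=\lambda_1,\qquad \delta_k\le\lambda_k\quad(2\le k\le r).$$
In Example 3.3, the two-pin calendars are exactly $(\ln2,\delta)$ with $\ln2<\delta\le\ln7$.

The earliest pin has no freedom of direction either.

**Corollary 4.2.** *Let a finite pin set be equivalent to a view with $r\ge1$. Then its smallest delay is $\lambda_1$, and its pins at that delay span the same directions as those of the canonical bridge. If $d\ge2$, the gains attainable by finitely many pins of the form $X_i(T+s)$ form a Lebesgue-null set of symmetric matrices.*

Linear combinations are thus essential. Observing individual factors at more dates does not make the alignment condition generic.

## 5 Views Arriving over Time

Suppose that information about $X(T)$ accumulates during the trading period. A *stream of views* is an increasing family of Gaussian signals $(\mathcal G_t)_{0\le t<T}$. Its precision $\Lambda_t=\mathcal P(\mathcal G_t)$ is nondecreasing. This covers periodic forecasts, continuous noisy signals, and mixtures of the two.

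Each $\Lambda_t$ has a canonical bridge, but these bridges are in general not nested.

**Example 5.1.** Let $\Theta=\frac12I_2$ and $\Sigma^X=I_2$, so that $G(s)=(e^s-1)I_2$. A first view concerns $X_1(T)$ and has error variance $1$. A second concerns $X_1(T)+X_2(T)$ and has an independent error of variance $2$. Together they have precision
$$\Lambda=\begin{pmatrix}3/2&1/2\\1/2&1/2\end{pmatrix}.$$
Taken separately, each view is a pin at delay $\ln2$. But these two pins reveal all of $X(T+\ln2)$, so their gain is $I_2\ne\Lambda$. The canonical bridge of $\Lambda$ has delays $\ln(3\pm\sqrt2)$, so it discards the first pin. A consistent solution keeps $X_1(T+\ln2)$ and adds $X_1+(\sqrt2-1)X_2$ at delay $\ln(3-\sqrt2)$.

Such an update is always possible, at a cost of at most one pin per scalar view.

**Proposition 5.2.** *Let $\mathcal A$ be a pin set and let $\Lambda\succeq\mathcal P(\mathcal A)$. Then $\mathcal A$ can be enlarged by at most $\operatorname{rank}(\Lambda-\mathcal P(\mathcal A))$ pins to a pin set with gain $\Lambda$.*

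This settles finitely many updates. A continuous stream has no "next" view, and we need a different construction.

**Theorem 5.3.** *Let $(\Lambda_t)_{0\le t<T}$ be any nondecreasing family of positive semi-definite matrices. There are nonincreasing functions*
$$s_1\le s_2\le\dots\le s_d:[0,T)\to(0,\infty]$$
*and vectors $u_k(t)\in\mathbb R^d$ such that the pin sets*
$$\mathcal A_t=\big\{u_k(t')^\top X\big(T+s_k(t')\big):\ t'\le t,\ 1\le k\le d,\ s_k(t')<\infty\big\}$$
*satisfy $\mathcal P(\mathcal A_t)=\Lambda_t$ for every $t$. Moreover, $s_1(t)=\lambda_1(\Lambda_t)$ and $s_k(t)\ge\lambda_k(\Lambda_t)$. In particular, at most $\operatorname{rank}\Lambda_t$ pins are released at time $t$.*

We call $s_1,\dots,s_d$ the *fronts*. As forecasts improve, the fronts move toward $T$ and leave exact values behind them. The number $d$ cannot be reduced in general, since a view of rank $d$ given at time zero already requires $d$ pins.

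The proof builds one front at a time, for all $t$ at once. The main difficulty is to ensure that the pins left behind, which may be uncountably many, never reveal more than the views do.

## 6 Control Problem

By Theorem 3.2, an investor with the view $Y=y$ and an insider who knows (3) face the same market on $[0,T]$. In particular, the optimal policy of Abdelhakmi and Lim (2025b, Theorem 5.2) is also the policy of this insider.

The horizons also control what the view is worth. Consider a logarithmic investor whose portfolio weights $\pi$ are progressively measurable with $\mathbb E\int_0^T|\pi|^2dt<\infty$. Let $\mathcal V$ be the increase in her optimal expected log-wealth, averaged over $Y$, when she receives the view at time zero. Choose constants $0\le\underline\rho\le\overline\rho$ and $\underline\theta\le\overline\theta$ with
$$\underline\rho\,\Sigma^X\preceq(\Sigma^{S,X})^\top(\Sigma^S)^{-1}\Sigma^{S,X}\preceq\overline\rho\,\Sigma^X,\qquad 2\underline\theta\,\Sigma^X\preceq\Theta\Sigma^X+\Sigma^X\Theta^\top\preceq2\overline\theta\,\Sigma^X .$$
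Define, by continuity when $\theta=0$,
$$\iota(\theta,s)=\frac12\ln\frac{1-e^{-2\theta(T+s)}}{1-e^{-2\theta s}} .$$

**Proposition 6.1.** *The value of the view satisfies*
$$\underline\rho\sum_{k=1}^r\iota(\overline\theta,\lambda_k)\le\mathcal V\le\overline\rho\sum_{k=1}^r\iota(\underline\theta,\lambda_k).$$

If the assets span the factor noise and $\Theta=\theta I_d$, the best choices of the constants make the two bounds coincide. The view is then worth the sum of $r$ one-factor bridges.

## 7 Conclusion

In the Gaussian factor model, noise in a forward-looking view can always be exchanged for delay. The horizons of the view identify the latest exact observations that achieve this, and they determine every other feasible finite calendar. The exchange can also be made consistently along any stream of Gaussian views about $X(T)$.

The equivalence is one of laws on $[0,T]$, and the conditional processes differ after $T$. The canonical bridge is explicit, but our proof for a general calendar gives only existence of the directions. We also make no claim about the continuity of the fronts or their directions.

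## Appendix A. Sections 2 and 3

### A.1 Proof of Proposition 2.3

Center all variables. For $\tau\le T$, write $\mathbb E[W(\tau)\mid X(T)]=C(\tau)X(T)$. Conditional independence and the tower property give
$$\mathbb E[W(\tau)\mid\mathcal G_t]=C(\tau)\hat X_t,\qquad \mathbb E[\hat X_{t'}\mid\mathcal G_t]=\hat X_t\quad(t'\ge t).$$
These conditional means depend only on $\hat X_t$, and Gaussian conditional covariances are deterministic. This proves part 2.

Let $Q_t=\mathbb V[\hat X_t]=V-(V^{-1}+\mathcal P(\mathcal G_t))^{-1}$. The same identities give $\operatorname{Cov}(W(\tau),\hat X_t)=C(\tau)Q_t$ and $\operatorname{Cov}(\hat X_{t'},\hat X_t)=Q_t$ for $t'\ge t$. This proves part 1. ∎

### A.2 Proof of Theorem 3.2

Let $Z_k$ be the left side of (3), and let $Z_k'=w_k^\top(Y-P\mu)$. By (1),
$$Z_k=w_k^\top P(X(T)-\mu)+w_k^\top PM(\lambda_k),\qquad Z'_k=w_k^\top P(X(T)-\mu)+w_k^\top\epsilon .$$
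Both noise vectors are centered, Gaussian and independent of $\mathcal F_T$. For $j\le k$, the choice of $w_j$ gives
$$\operatorname{Cov}\big(w_j^\top PM(\lambda_j),\,w_k^\top PM(\lambda_k)\big)=w_j^\top PG(\lambda_j)P^\top w_k=w_j^\top\Omega w_k.\tag{EC.1}$$
Hence $(W|_{[0,T]},Z)$ and $(W|_{[0,T]},Z')$ have the same law.

Next we show that the $w_k$ are linearly independent. Suppose $\sum_k c_kw_k=0$, and put $w^{(s)}=\sum_{k:\lambda_k=s}c_kw_k$. By (EC.1), $\sum_s(w^{(s)})^\top PM(s)$ has variance zero. The increments of $M$ are independent and nondegenerate, so $P^\top w^{(s)}=0$ for each $s$. Then $\Omega w^{(s)}=PG(s)P^\top w^{(s)}=0$, and all $c_k$ vanish.

Each $w_k$ lies in the range of $\Omega^{-1}P$, which has dimension $r$. The $w_k$ are therefore a basis of that range, and knowing $Z'$ is the same as knowing $P^\top\Omega^{-1}Y$. The latter is a sufficient statistic for $X(T)$ in the likelihood of $Y$. So conditioning $W|_{[0,T]}$ on $Y=y$ is the same as conditioning on the corresponding value of $Z'$, or of $Z$. ∎

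## Appendix B. Projection Lemmas

Let $\mathcal H\subset L^2$ be the closed span of the centered factor values at all times. Let $\mathcal X_s$ be the $d$-dimensional span of the centered components of $X(T+s)$. Put $\mathcal X=\mathcal X_0$ and $\mathcal X_\infty=\{0\}$.

We identify a pin set with the closed span of its centered pins. We write $\vee$ for the closed sum and $\Pi_{\mathcal A}$ for orthogonal projection onto $\mathcal A$. Define a quadratic form on $\mathcal X$ by
$$q_{\mathcal A}(f)=\|\Pi_{\mathcal A}f\|^2 .$$

To each $\Lambda\succeq0$ we associate the form $p$ on $\mathcal X$ whose matrix, in the basis of centered components of $X(T)$, is $V-(V^{-1}+\Lambda)^{-1}$. Then $\mathcal P(\mathcal A)=\Lambda$ if and only if $q_{\mathcal A}=p$. By simultaneous diagonalization, $p-p'$ and $\Lambda-\Lambda'$ have the same numbers of positive, negative and zero eigenvalues. In particular, $\ell(s)$ is the number of nonpositive eigenvalues of $q_{\mathcal X_s}-p$.

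We use three elementary facts.

**(F1)** If a positive semi-definite form vanishes at $f$, then $f$ is in its kernel.

**(F2)** If $\dim\mathcal C=j$, then $q_{\mathcal A\vee\mathcal C}-q_{\mathcal A}$ is positive semi-definite of rank at most $j$.

**(F3)** If all pins of $\mathcal C$ have delay at least $s$, then $\Pi_{\mathcal A\vee\mathcal C\vee\mathcal X_s}f=\Pi_{\mathcal A\vee\mathcal X_s}f$ for all $f\in\mathcal X$.

To see (F3), let $\mathcal A^-$ consist of the pins of $\mathcal A$ with delay below $s$. The variable $f-\Pi_{\mathcal A^-\vee\mathcal X_s}f$ is $\mathcal F_{T+s}$-measurable and orthogonal to $\mathcal X_s$. By the Markov property it is orthogonal to every later pin. So both sides equal $\Pi_{\mathcal A^-\vee\mathcal X_s}f$.

**Lemma B.1.** *For any pin set $\mathcal A$, the map $s\mapsto q_{\mathcal A\vee\mathcal X_s}$ is nonincreasing and continuous on $[0,\infty]$.*

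*Proof.* Let $\mathcal H_s$ be the closed span of $\mathcal A$ and all $\mathcal X_{s'}$ with $s'\ge s$. By (F3), $q_{\mathcal A\vee\mathcal X_s}=q_{\mathcal H_s}$, which is nonincreasing. Right continuity follows from the $L^2$-continuity of $X$.

For left continuity we need $\bigcap_{s'<s}\mathcal H_{s'}=\mathcal H_s$. It suffices to approximate each $g\in\mathcal H$ orthogonal to $\mathcal H_s$ by elements orthogonal to some $\mathcal H_{s'}$ with $s'<s$.

The space $\mathcal H$ consists of the Wiener integrals against the Brownian motion $(\Sigma^X)^{-1/2}L^XW$. If $g$ has integrand $\phi\in L^2$, then $h(\tau)=\operatorname{Cov}(X(\tau),g)$ solves
$$\dot h+\Theta h=(\Sigma^X)^{1/2}\phi,\qquad h(0)=0 .$$
Since $e^{-\Theta\tau}$ is integrable, $g\mapsto h$ is an isomorphism from $\mathcal H$ onto the Sobolev space $\{h\in H^1([0,\infty);\mathbb R^d):h(0)=0\}$. Orthogonality to the pin $u^\top X(T+s')$ means $u^\top h(T+s')=0$. This is preserved when $h$ is multiplied by a scalar cutoff $\chi$.

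If $s<\infty$, then $h$ vanishes from $T+s$ on. Let $\chi$ fall linearly from $1$ to $0$ on $[T+s-2\varepsilon,T+s-\varepsilon]$. On $I=[T+s-2\varepsilon,T+s]$ we have $|h|^2\le2\varepsilon\int_I|\dot h|^2$. Hence
$$\int|\dot\chi|^2|h|^2\le2\int_I|\dot h|^2\to0,$$
and $\chi h\to h$ in $H^1$. If $s=\infty$, let $\chi$ fall on $[j,j+1]$ and send $j\to\infty$. ∎

The next lemma identifies pins that can be added without exceeding a target.

**Lemma B.2.** *Let $s\in(0,\infty]$ and $q_{\mathcal A}\le p\le q_{\mathcal A\vee\mathcal X_s}$. Let $U\subset\mathcal X$ be a subspace on which $p=q_{\mathcal A\vee\mathcal X_s}$.*

1. *For $f\in U$, there is $z\in\mathcal X_s$ with $\Pi_{\mathcal A\vee\mathcal X_s}f-z\in\mathcal A$. Every such $z$ satisfies $q_{\mathcal A\vee z}\le p$, with equality at $f$.*
2. *If $s<\infty$, there is a subspace $\mathcal C\subset\mathcal X_s$ with $\dim\mathcal C\ge\dim U$ and $q_{\mathcal A\vee\mathcal C}\le p$, with equality on $U$.*

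*Proof.* Let $\mathcal W$ be the orthogonal complement of $\mathcal A$ in $\mathcal A\vee\mathcal X_s$. Put $R=\Pi_{\mathcal W}$ and $\bar p=p-q_{\mathcal A}$. Then $0\le\bar p(g)\le\|Rg\|^2$ on $\mathcal X$, with equality on the right for $g\in U$. By (F1), the associated bilinear form satisfies $\bar p(f,g)=\langle Rf,Rg\rangle$ for $f\in U$ and $g\in\mathcal X$.

Given $g\in\mathcal X$, choose $f\in U$ with $Rf=\Pi_{RU}\,g$. Then $0\le\bar p(g-f)=\bar p(g)-\|Rf\|^2$. Thus
$$\|\Pi_{RU}\,g\|^2\le\bar p(g),\quad\text{with equality for }g\in U.\tag{EC.2}$$

For part 1, $z$ exists because $\mathcal A+\mathcal X_s$ is closed, $\mathcal X_s$ being finite-dimensional. We have $\mathcal A\vee z=\mathcal A\oplus\mathbb R\,Rf$. Apply (EC.2) with $\mathbb Rf$ in place of $U$.

For part 2, let $\mathcal W_0$ be the sum of $RU$ and the orthogonal complement of $R\mathcal X$ in $\mathcal W$. Its codimension in $\mathcal W$ is $\dim R\mathcal X-\dim RU\le d-\dim U$. Put $\mathcal C=\{z\in\mathcal X_s:Rz\in\mathcal W_0\}$. Since $R$ maps $\mathcal X_s$ onto $\mathcal W$, we get $\dim\mathcal C\ge\dim U$ and $\mathcal A\vee\mathcal C=\mathcal A\oplus\mathcal W_0$. For $g\in\mathcal X$ we have $\Pi_{\mathcal W_0}g=\Pi_{RU}\,g$, so (EC.2) applies. ∎

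## Appendix C. Section 4

### C.1 Moving the Horizons

**Lemma C.1.** *Let $\Lambda\succeq0$, put $\lambda_{d+1}=\infty$, and let $\nu_k\in[\lambda_k,\lambda_{k+1}]$ for $1\le k\le d$. There is $\Lambda'$ with $0\preceq\Lambda'\preceq\Lambda$ and $\operatorname{rank}(\Lambda-\Lambda')\le1$ whose horizons are $\nu_1,\dots,\nu_d$.*

*Proof.* We may assume $r\ge1$. Write $\Lambda=P^\top P$ with $P\in\mathbb R^{r\times d}$, and take $\Omega=I_r$. By A.2, the vectors $w_1,\dots,w_r$ form a basis of $\mathbb R^r$. Let $w_1^*,\dots,w_r^*$ be the dual basis. For $|\zeta|\le1$, put
$$\Lambda^\zeta=P^\top(I_r-\zeta\zeta^\top)P .$$
Rank-one interlacing, applied to $J(s)-\Lambda$ for each $s$, gives $\lambda_k(\Lambda^\zeta)\in[\lambda_k,\lambda_{k+1}]$.

The vector $x_k=G(\lambda_k)P^\top w_k$ satisfies $Px_k=w_k$. Therefore
$$\zeta\perp w_k\quad\Longrightarrow\quad (J(\lambda_k)-\Lambda^\zeta)x_k=0.\tag{EC.3}$$

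Let $a_1<\dots<a_h$ be the distinct finite horizons, and let $a_{h+1}=\infty$. Let $k_j$ be the last index with $\lambda_{k_j}=a_j$, and put $k_0=0$. Only the horizons with indices $k_1,\dots,k_h$ can move.

On the simplex $\mathbb S=\{c\in[0,\infty)^{h+1}:\sum_j c_j=1\}$, define
$$\xi(c)=\sum_{j\le h}c_jw^*_{k_j},\qquad \zeta(c)=\frac{\xi(c)}{|\xi(c)|+c_{h+1}},\qquad b_j(c)=\lambda_{k_j}\big(\Lambda^{\zeta(c)}\big).$$
Then $b$ is a continuous map from $\mathbb S$ to the box $\mathbb B=\prod_{j\le h}[a_j,a_{j+1}]$. We must show that it is onto.

We first claim that
$$c_j=0\quad\Longrightarrow\quad b_i(c)=a_j\ \text{ for some }i.\tag{EC.4}$$
If $j=h+1$, then $|\zeta|=1$. The rank of $\Lambda^\zeta$ drops, so $b_h=\infty$.

If $j\le h$, then $\zeta$ is orthogonal to every $w_k$ with $\lambda_k=a_j$. By (EC.3), $a_j$ is a horizon of $\Lambda^\zeta$ with multiplicity at least $k_j-k_{j-1}$. By interlacing, it can occur only at indices from $k_{j-1}$ to $k_j$. Only $k_j-k_{j-1}-1$ indices lie strictly between these two. So $b_j=a_j$, or $j\ge2$ and $b_{j-1}=a_j$. This proves (EC.4).

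Now identify $[0,\infty]$ with $[0,1]$ by an increasing homeomorphism, so that all $a_j$ and $b_j$ are finite. For $b\in\mathbb B$, define $\Psi(b)$ by the partial fraction expansion
$$\frac{\prod_{i\le h}(x-b_i)}{\prod_{j\le h+1}(x-a_j)}=\sum_{j\le h+1}\frac{\Psi_j(b)}{x-a_j},\qquad \Psi_j(b)=\frac{\prod_{i\le h}(a_j-b_i)}{\prod_{i\ne j}(a_j-a_i)} .$$
Counting signs shows that $\Psi_j\ge0$, and letting $x\to\infty$ shows that $\sum_j\Psi_j=1$. The map $\Psi:\mathbb B\to\mathbb S$ is continuous. It is injective, because $\Psi(b)$ determines the numerator and hence its ordered roots.

By (EC.4), the continuous map $\Psi\circ b$ sends every face of $\mathbb S$ into itself. Such a map is onto, by a standard consequence of Brouwer's theorem. Since $\Psi$ is injective, $b$ is onto. ∎

Below, a *counting function* is any nondecreasing, right-continuous function from $(0,\infty)$ to $\{0,\dots,d\}$ that vanishes near zero.

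**Lemma C.2.** *Let $\Lambda\succeq0$ have counting function $\ell$, and let $\ell'$ be a counting function.*

1. *If $\ell-j\le\ell'\le\ell$ for an integer $j$, then $\ell'$ is the counting function of some $\Lambda'$ with $0\preceq\Lambda'\preceq\Lambda$ and $\operatorname{rank}(\Lambda-\Lambda')\le j$.*
2. *If $\ell'\ge\ell$, then $\ell'$ is the counting function of some $\Lambda'\succeq\Lambda$.*

*Proof.* For $j=1$, part 1 is Lemma C.1 with $\nu_k=\inf\{s:\ell'(s)\ge k\}$. For general $j$, pass through the counting functions $\max(\ell',\ell-i)$, $i=1,\dots,j$.

For part 2, it suffices to lower one horizon $\lambda_k$ to any prescribed positive value while keeping the others. Choose $x_i\in\ker(J(\lambda_i)-\Lambda)$, $i=1,\dots,d$, independent within each kernel. Choose $a\ne0$ orthogonal to the $d-1$ vectors $x_i$ with $i\ne k$.

For $c\ge0$, the matrix $\Lambda+caa^\top$ retains the horizons $\lambda_i$, $i\neq k$, with multiplicity. Its remaining horizon is continuous in $c$ and equals $\lambda_k$ at $c=0$. It tends to zero as $c\to\infty$, because for each $s>0$ the matrix $J(s)-\Lambda-caa^\top$ eventually has a negative eigenvalue. The intermediate value theorem finishes the proof. ∎

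### C.2 Proof of Theorem 4.1

**Necessity.** Let $\mathcal A$ have calendar $m$, and fix $s$.

Suppose $q_{\mathcal A}\le p$, and let $\mathcal C$ be the span of the pins at delay $s$. Then $q_{\mathcal X_s}-p\le q_{\mathcal X_s}-q_{\mathcal C}$. By (F2), the right side has rank at most $d-m(s)$. So $q_{\mathcal X_s}-p$ has at least $m(s)$ nonpositive eigenvalues, which says $m(s)\le\ell(s)$.

Suppose instead $q_{\mathcal A}\ge p$. Let $\mathcal A^-$ be the pins with delay at most $s$, and choose $s'>s$ with no pin in $(s,s']$. By (F3),
$$p\le q_{\mathcal A\vee\mathcal X_{s'}}=q_{\mathcal A^-\vee\mathcal X_{s'}} .$$
By (F2), $q_{\mathcal X_{s'}}-p$ then has at most $n(s)$ negative eigenvalues. It has at least $\ell(s)$, since $J$ is strictly decreasing. Hence $\ell(s)\le n(s)$.

**Sufficiency in part 3.** We use induction on the number of dates in the calendar. If there are none, then $\ell=0$ and $\Lambda=0$.

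Otherwise, let $\delta$ be the first date and $j=m(\delta)$. The hypothesis forces $\ell=0$ before $\delta$ and $\ell(\delta)=j$. So $q_{\mathcal X_\delta}-p$ is positive semi-definite, with a kernel $U$ of dimension $j$.

Remove the date $\delta$ to obtain a calendar $m^+$ with cumulative count $n^+$. Put $\ell^+=\min(\ell,n^+)$. Since $n^+\ge n-j\ge\ell-j$, we have
$$\ell-j\le\ell^+\le\ell,\qquad m^+\le\ell^+\le n^+ .$$
Lemma C.2(1) gives a precision whose form $p^+\le p$ has counting function $\ell^+$, with $\operatorname{rank}(p-p^+)\le j$. By induction, there is a pin set $\mathcal A^+$ with calendar $m^+$ and $q_{\mathcal A^+}=p^+$.

By (F3), $q_{\mathcal A^+\vee\mathcal X_\delta}=q_{\mathcal X_\delta}$. Lemma B.2(2) therefore gives $\mathcal C\subset\mathcal X_\delta$ with $\dim\mathcal C\ge j$, such that $p-q_{\mathcal A^+\vee\mathcal C}$ is positive semi-definite and vanishes on $U$. This form also vanishes on $U^+=\ker(p-p^+)$, which has dimension at least $d-j$.

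Since $\ell^+(\delta)=0$, the form $q_{\mathcal X_\delta}-p^+$ is positive definite. It vanishes on $U\cap U^+$, so that intersection is zero and $U+U^+=\mathcal X$. By (F1), $q_{\mathcal A^+\vee\mathcal C}=p$. Finally, necessity gives $\dim\mathcal C\le\ell(\delta)=j$, so $\mathcal A^+\vee\mathcal C$ has calendar $m$.

**Sufficiency in parts 1 and 2.** If $m\le\ell$, put $\ell'=\min(\ell,n)$. If $\ell\le n$, put $\ell'=\min(d,n)$. In both cases $m\le\ell'\le n$. Lemma C.2 gives $\Lambda'\preceq\Lambda$ in the first case and $\Lambda'\succeq\Lambda$ in the second, with counting function $\ell'$. Apply part 3 to $\Lambda'$. ∎

### C.3 Proof of Corollary 4.2

By Theorem 4.1(3), the smallest delay is $s=\lambda_1$, and $m(s)$ is the multiplicity of $\lambda_1$.

Let $u^\top X(T+s)$ be a nonzero pin at this delay, and put $v=e^{-\Theta^\top s}u$. By (1), this pin alone has gain $vv^\top/(v^\top G(s)v)$. Therefore
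$$\frac{vv^\top}{v^\top G(s)v}\preceq\Lambda\preceq J(s).$$
The two outer quadratic forms agree at $G(s)v$. By (F1),
$$\Lambda G(s)v=v.\tag{EC.5}$$
This says that $v=P^\top w$ for some $w\in\ker(\Omega-PG(s)P^\top)$. So $u$ is a direction of the canonical bridge at $\lambda_1$, and the dimensions agree.

Now let $u=e_i$. For fixed $i$ and $s$, equation (EC.5) defines an affine space of codimension $d$ in the symmetric matrices, which depends smoothly on $s$. The union over $s$ is the smooth image of a manifold of dimension $d(d+1)/2-d+1$. For $d\ge2$ it is Lebesgue-null. ∎

## Appendix D. Section 5

### D.1 Proof of Proposition 5.2

Assume $p\ne q_{\mathcal A}$, and let $U=\ker(p-q_{\mathcal A})$. It suffices to find one pin that enlarges this kernel without exceeding $p$.

Put $\Delta(s)=q_{\mathcal A\vee\mathcal X_s}-p$. The form $\Delta(0)$ is positive definite, while $\Delta(\infty)$ has a negative eigenvalue. By Lemma B.1, there is a largest $\sigma\in(0,\infty)$ with $\Delta(\sigma)\ge0$.

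Suppose that $\ker\Delta(\sigma)\subset U$. For $s\ge\sigma$, write
$$\Delta(s)=(q_{\mathcal A\vee\mathcal X_s}-q_{\mathcal A})-(p-q_{\mathcal A}).$$
Both terms in parentheses are positive semi-definite and vanish on $\ker\Delta(\sigma)$. By (F1), $\ker\Delta(\sigma)\subset\ker\Delta(s)$. On a complement of $\ker\Delta(\sigma)$, the form $\Delta(s)$ stays positive definite slightly beyond $\sigma$. This contradicts the choice of $\sigma$.

Hence there is $f\in\ker\Delta(\sigma)\setminus U$. Lemma B.2(1) gives a pin $z$ such that $p-q_{\mathcal A\vee z}$ is positive semi-definite and vanishes on $U+\mathbb Rf$. ∎

### D.2 Proof of Theorem 5.3

Adjoin an initial time $t=-1$ with $\Lambda_{-1}=0$, and let $p_t$ be the form associated with $\Lambda_t$. For $k=0,\dots,d$, we construct delays $s_k(t)$, pin sets $\mathcal B_t^k$, and $k$-dimensional subspaces $U_t^k\subset\mathcal X$ with three properties.

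**(I1)** The function $s_k$ is nonincreasing, $\mathcal B^k_t$ increases with $t$, and $\mathcal B^k_{-1}=\{0\}$.

**(I2)** We have $q_{\mathcal B_t^k}\le p_t\le q_{\mathcal B_t^k\vee\mathcal X_{s_k(t)}}$, and the three forms agree on $U_t^k$.

**(I3)** Let $t'\le t$, and let $\mathcal C$ be a pin set with all delays at least $s_k(t')$. Then
$$q_{\mathcal B_{t'}^k\vee\mathcal C}\le p_{t'}\quad\Longrightarrow\quad q_{\mathcal B_t^k\vee\mathcal C}\le p_t .$$

Property (I3) says that pins which are safe at one time, and lie at or beyond the last front, remain safe later.

For $k=0$, take $s_0=0$, $\mathcal B_t^0=\{0\}$ and $U^0_t=\{0\}$. Now suppose that level $k<d$ has been constructed, and drop the superscript $k$.

**Step 1: the next front.** Put $\Delta_t(s)=q_{\mathcal B_t\vee\mathcal X_s}-p_t$, and define
$$\sigma_t=\min\big\{s\in[s_k(t),\infty]:\ \Delta_t(s)\text{ has at least }k+1\text{ nonpositive eigenvalues}\big\}.$$
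The minimum exists by Lemma B.1, since $\Delta_t(\infty)\le0$. Because $\Delta_t(s)\ge q_{\mathcal X_s}-p_t$, we have $\sigma_t\ge\lambda_{k+1}(\Lambda_t)>0$, with equality in the first inequality when $k=0$. In particular, $\sigma_{-1}=\infty$.

For $s\ge s_k(t)$, the forms $q_{\mathcal B_t\vee\mathcal X_s}-q_{\mathcal B_t}$ and $p_t-q_{\mathcal B_t}$ are positive semi-definite. Both vanish on $U_t$, by (I2) and monotonicity in $s$. So $U_t\subset\ker\Delta_t(s)$.

For $s_k(t)\le s<\sigma_t$, these $k$ zero eigenvalues are the only nonpositive ones, and so $\Delta_t(s)\ge0$. By continuity, or by (I2) if $\sigma_t=s_k(t)$, we get $\Delta_t(\sigma_t)\ge0$. Its kernel has dimension at least $k+1$.

Choose $f_t$ in this kernel but outside $U_t$. Choose $z_t\in\mathcal X_{\sigma_t}$ with
$$\Pi_{\mathcal B_t\vee\mathcal X_{\sigma_t}}f_t-z_t\in\mathcal B_t .$$
We define level $k+1$ by
$$s_{k+1}(t)=\sigma_t,\qquad \mathcal B'_t=\mathcal B_t\vee\{z_{t'}:t'\le t\},\qquad U'_t=U_t+\mathbb Rf_t .$$

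**Step 2: the front is monotone.** Let $t'<t$ with $\sigma_{t'}<\infty$. Lemma B.2(2), applied to $\mathcal B_{t'}$ and $U'_{t'}$, gives $\mathcal C\subset\mathcal X_{\sigma_{t'}}$ with $\dim\mathcal C\ge k+1$ and $q_{\mathcal B_{t'}\vee\mathcal C}\le p_{t'}$. By (I3), $q_{\mathcal B_t\vee\mathcal C}\le p_t$. Hence
$$\Delta_t(\sigma_{t'})\le q_{\mathcal B_t\vee\mathcal X_{\sigma_{t'}}}-q_{\mathcal B_t\vee\mathcal C}.$$
By (F2), the right side has rank at most $d-k-1$. So $\Delta_t(\sigma_{t'})$ has at least $k+1$ nonpositive eigenvalues. Since also $\sigma_{t'}\ge s_k(t')\ge s_k(t)$, we conclude that $\sigma_t\le\sigma_{t'}$. This proves (I1) at level $k+1$.

**Step 3: safe pins remain safe.** Let $t'<t$. Let $\mathcal C$ have delays at least $\sigma_{t'}$ and satisfy $q_{\mathcal B'_{t'}\vee\mathcal C}\le p_{t'}$. Take any partition $t'=t_0<t_1<\dots<t_j=t$, and put
$$\mathcal C_0=\mathcal C\vee\{z_\tau:\tau\le t'\},\qquad \mathcal C_i=\mathcal C_{i-1}\vee z_{t_i}.$$
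By Step 2, all delays in $\mathcal C_i$ are at least $\sigma_{t_i}$. We show by induction on $i$ that
$$q_{\mathcal B_{t_i}\vee\mathcal C_i}\le p_{t_i}.\tag{EC.6}$$
For $i=0$ this is the hypothesis.

For $i\ge1$, put $\mathcal A=\mathcal B_{t_i}\vee\mathcal C_{i-1}$. The delays in $\mathcal C_{i-1}$ are at least $\sigma_{t_{i-1}}\ge s_k(t_{i-1})$. So (EC.6) for $i-1$ and (I3) at level $k$ give $q_{\mathcal A}\le p_{t_i}$.

These delays are also at least $\sigma_{t_i}$. By (F3), the projections onto $\mathcal A\vee\mathcal X_{\sigma_{t_i}}$ and onto $\mathcal B_{t_i}\vee\mathcal X_{\sigma_{t_i}}$ agree on $\mathcal X$. Thus Lemma B.2(1) applies to $\mathcal A$ and $p_{t_i}$ with the same $f_{t_i}$ and the same $z_{t_i}$ as in Step 1. It gives (EC.6) for $i$.

As the partition is refined, the spaces $\mathcal B_t\vee\mathcal C_j$ form an increasing directed family whose union is dense in $\mathcal B'_t\vee\mathcal C$. The projections converge strongly, so $q_{\mathcal B'_t\vee\mathcal C}\le p_t$. This proves (I3) at level $k+1$.

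**Step 4: one more direction is matched.** Step 3 with $t'=-1$ and $\mathcal C=\{0\}$ gives $q_{\mathcal B'_t}\le p_t$. The pins added to $\mathcal B_t$ have delays at least $\sigma_t$. By (F3),
$$q_{\mathcal B'_t\vee\mathcal X_{\sigma_t}}=q_{\mathcal B_t\vee\mathcal X_{\sigma_t}}\ge p_t,$$
with equality on $U'_t$. The positive semi-definite form $p_t-q_{\mathcal B'_t}$ vanishes on $U_t$ by (I2), and at $f_t$ by Lemma B.2(1). By (F1), it vanishes on $U'_t$. This proves (I2) at level $k+1$.

At level $d$ we have $U_t^d=\mathcal X$, so $q_{\mathcal B^d_t}=p_t$. By construction, $\mathcal B_t^d$ is spanned by a pin set of the stated form. The bounds on $s_k(t)$ were shown in Step 1. ∎

## Appendix E. Section 6

### E.1 Proof of Proposition 6.1

Put $\tau=T-t$, and define
$$D(\tau)=\Omega+P\Big(\int_0^\tau e^{-\Theta v}\Sigma^Xe^{-\Theta^\top v}dv\Big)P^\top,\qquad A(\tau)=e^{-\Theta^\top\tau}P^\top D(\tau)^{-1}Pe^{-\Theta\tau}.$$
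By Abdelhakmi and Lim (2025b, equations (5), (8) and (9)), $W-\int_0^\cdot\kappa\,dt$ is a Brownian motion in the filtration enlarged by $Y$, where
$$\kappa(t)=(Pe^{-\Theta\tau}L^X)^\top D(\tau)^{-1}\big(Y-P\,\mathbb E[X(T)\mid\mathcal F_t]\big).$$
We have $\mathbb E[\kappa(t)\mid\mathcal F_t]=0$ and $\mathbb E[\kappa\kappa^\top]=(L^X)^\top A(\tau)L^X$.

With excess drift $b$, pointwise maximization gives the optimal growth rate $r_f+\frac12b^\top(\Sigma^S)^{-1}b$. The view adds $L^S\kappa$ to $b$, and the cross term has mean zero. Hence
$$\mathcal V=\frac12\int_0^T\operatorname{Tr}\big((\Sigma^{S,X})^\top(\Sigma^S)^{-1}\Sigma^{S,X}A(\tau)\big)\,d\tau .$$
Since $\operatorname{Tr}(\Sigma^XA)=(\ln\det D)'$, we obtain
$$\underline\rho\,\mathcal I\le\mathcal V\le\overline\rho\,\mathcal I,\qquad \mathcal I=\tfrac12\ln\det\big(I_d+\Lambda^{1/2}V\Lambda^{1/2}\big).$$

For $x\ne0$, the function $\psi(v)=x^\top e^{\Theta v}\Sigma^Xe^{\Theta^\top v}x$ satisfies $2\underline\theta\le\psi'/\psi\le2\overline\theta$ on $\mathbb R$. Also $x^\top Vx=\int_{-T}^0\psi$ and $x^\top G(s)x=\int_0^s\psi$. Comparing both integrals with $\psi(0)$ gives
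$$c(\overline\theta,s)\,G(s)\preceq V\preceq c(\underline\theta,s)\,G(s),\qquad c(\theta,s)=\frac{1-e^{-2\theta T}}{e^{2\theta s}-1}.$$

For $k\le r$, Definition 3.1 implies that the $k$th largest eigenvalue of $\Lambda^{1/2}G(\lambda_k)\Lambda^{1/2}$ is $1$. The $k$th largest eigenvalue of $\Lambda^{1/2}V\Lambda^{1/2}$ therefore lies between $c(\overline\theta,\lambda_k)$ and $c(\underline\theta,\lambda_k)$. The remaining eigenvalues are zero. Since $\frac12\ln(1+c)=\iota$, summing over $k$ proves the claim. ∎
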